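\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumpt}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ox}{\overline{\vc{x}}}
\newcommand{\eps}{\varepsilon}

\title{A renewal formula for the long-tailed asymptotics of
GI/G/1-type Markov chains with a queueing application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

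\begin{abstract}
This paper extends the subexponential asymptotic formula for the stationary
distribution of a GI/G/1-type Markov chain to the case where high levels are
reached by several large jumps. The chain has finitely many phases, no
disasters, integrable level increments and a negative drift, and the integrated
tail of its stationary level increment is long-tailed. Under these assumptions
alone, we bound the stationary tail from both sides by solutions of scalar
renewal equations and obtain its logarithmic asymptotics. We obtain its exact
asymptotics if the renewal series is of the same order as one of its partial
sums. This condition is strictly weaker than subexponentiality. It is necessary
and sufficient for the formula to hold, with the same renewal kernel, for all
chains that are tail-equivalent to the given one. The bounds and formulas
extend to level-dependent chains under convergence and domination conditions.
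We apply them to a queue with batch Markovian arrivals and
queue-length-dependent exponential bulk service.
\end{abstract}

\section{Introduction}

This paper is concerned with the tail of the stationary distribution of a
GI/G/1-type Markov chain without disasters, that is, one whose phase transition
matrix away from the boundary is stochastic. Our interest is in level
increments whose integrated tail is long-tailed but need not be subexponential.

The subexponential case has a long history. Asmussen and M{\o}ller (1999),
Takine (2004) and Masuyama (2011) treat M/G/1-type chains, and Li and Zhao
(2005) and Kimura et al.\ (2013) treat GI/G/1-type chains. Masuyama (2016)
assumes only that the integrated tails of the increments are asymptotic to
multiples of one subexponential tail $\PP(Y>k)$, and shows that the same is
true of the stationary tail. Foss et al.\ (2007) prove a formula of this kind
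for the maximum of a random walk with regenerative modulation. Level dependence
is allowed by Borovkov and Korshunov (2002) for chains without phases, and by
Masuyama (2022) for upper block-Hessenberg chains. All these formulas describe
a single large jump.

Outside the subexponential class the formula has to change. Indeed, Korshunov
(1997) shows that for a random walk the single-jump formula forces the
integrated tail to be subexponential. The results that we know for wider
classes give orders of magnitude or bounds on upper and lower limits. See Beck
et al.\ (2015) for random walks, and Shimura and Watanabe (2005) and Watanabe
and Yamamuro (2010) for infinitely divisible distributions.

Our main result gives the formula that takes over. Consider a GI/G/1-type chain
under the usual irreducibility and moment conditions, with drift $\sigma<0$
(Assumption~\ref{as-GIG}). In the notation of Section~\ref{sec-pre}, put
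\[
h(k)=\frac{1}{|\sigma|}\sum_{l>k}(l-k)
\{\vc{x}(0)\vc{B}(l)+\ox(0)\vc{A}(l)\}\vc{e},
\qquad
g(k)=\frac{1}{|\sigma|}\sum_{l>k}(l-k)\vc{\pi}\vc{A}(l)\vc{e},
\]
and let $w$ solve the scalar renewal equation
\[
\{1+g(0)\}w(k)=h(k)+\sum_{j=1}^k\{g(j-1)-g(j)\}w(k-j).
\]
The formula of Masuyama (2016) reads $\ox(k)\sim h(k)\vc{\pi}$. We assume only
that $h$ is long-tailed, and prove the following (Theorems~\ref{thm-main}
and~\ref{thm-opt}).
\begin{enumerate}
\item The vector $\ox(k)$ lies asymptotically between the versions of
$w(k)\vc{\pi}$ with $g$ replaced by $sg$ and by $tg$, for any $0<s<1<t$.
Moreover, $\log[\ox(k)]_i\sim\log w(k)$ for every phase $i$.
\item If the renewal series for $w$ is of the order of one of its partial sums,
then $\ox(k)\sim w(k)\vc{\pi}$.
\item If this condition fails, then not even the order of the stationary tail
is determined by the boundary blocks, the means and the asymptotics of
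$\vc{A}(l)$. Some chain that shares all these data has a stationary tail that
is not $O(\ox(k)\vc{e})$.
\end{enumerate}
We prove the first two statements for level-dependent chains, under the
convergence and domination conditions of Sections~\ref{sec-pre}
and~\ref{sec-main}. The theorem of Masuyama (2016) is a special case of
Corollary~\ref{coro-Y}. The proofs do not use $R$- and $G$-matrices. They start
from the balance equation for the test function $(X-k)^+$, a classical device;
compare the equilibrium-type identities of Borovkov and Korshunov (1994).

We apply the main result to a queue with batch Markovian arrivals and
queue-length-dependent exponential bulk service. There $w$ is an explicit
Pollaczek--Khinchine series. In one example our formula is asymptotically
exact, while the single-jump formula is too small by a factor of order
$k^{1/3}$ along a subsequence.

Section~\ref{sec-pre} introduces the chains and the renewal equation.
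Section~\ref{sec-main} contains the main result, and Section~\ref{sec-app} the
application. Two lemmas are proved in the appendix.

\section{Preliminaries}\label{sec-pre}

\subsection{Basic definitions and notation}

We write $\bbZ_+=\{0,1,\dots\}$, $\bbN=\{1,2,\dots\}$ and $y^+=\max(y,0)$. The
symbols $\vc{e}$ and $\vc{I}$ stand for a column vector of ones and an identity
matrix, and $\|\cdot\|$ is the largest absolute value of the entries.
Inequalities and limits for vectors are meant entrywise.

For sequences on $\bbZ_+$, let $a*b(k)=\sum_{j=0}^ka(j)b(k-j)$. The $n$-fold
convolution of $a$ is $a^{*n}$, and $a^{*0}$ is the unit mass at zero. Unless
stated otherwise, $\sim$, $o$ and $O$ refer to $k\to\infty$, and $a\asymp b$
means $a=O(b)$ and $b=O(a)$. If $b$ is strictly positive, then $a=O(b)$ gives a
bound $a\le Cb$ on the whole of $\bbZ_+$. The letter $C$ denotes a finite
constant that may change from line to line.

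\subsection{GI/G/1-type and level-dependent Markov chains}

Let $\bbM_0=\{1,\dots,M_0\}$ and $\bbM=\{1,\dots,M\}$. Let $\vc{T}$ be a
stochastic matrix on $(\{0\}\times\bbM_0)\cup(\bbN\times\bbM)$. The two
coordinates of a state are its level and its phase. For $l\ge-n$, let
$\vc{A}_n(l)$ be the block of $\vc{T}$ that leads from level $n$ to level
$n+l$. The matrix $\vc{T}$ is of GI/G/1 type if
\[
\vc{A}_0(l)=\vc{B}(l),\qquad \vc{A}_n(-n)=\vc{B}(-n),\qquad
\vc{A}_n(l)=\vc{A}(l)\quad(n\ge1,\ l>-n).
\]
The standing assumption of Masuyama (2016) is the following.

\begin{assumpt}\label{as-GIG}
$\vc{T}$ is irreducible and of GI/G/1 type. The matrix
$\vc{A}=\sum_{l\in\bbZ}\vc{A}(l)$ is irreducible and stochastic, with
stationary probability vector $\vc{\pi}$. The sums
$\sum_{l\ge1}l\vc{B}(l)\vc{e}$ and $\sum_{l\in\bbZ}|l|\vc{A}(l)$ are finite,
and $\sigma=\vc{\pi}\sum_{l\in\bbZ}l\vc{A}(l)\vc{e}<0$.
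\end{assumpt}

Most of our results need only a weaker assumption.

\begin{assumpt}\label{as-LD}
\begin{enumerate}
\item[(i)] $\vc{T}$ is irreducible and positive recurrent.
\item[(ii)] As $n\to\infty$, $\vc{A}_n:=\sum_{l>-n}\vc{A}_n(l)$ converges to an
irreducible stochastic matrix $\vc{A}$, with stationary probability vector
$\vc{\pi}$.
\item[(iii)] $\eta(K):=\sup_{n\ge0}\|\sum_{|l|>K}|l|\vc{A}_n(l)\vc{e}\|\to0$ as
$K\to\infty$.
\item[(iv)] As $n\to\infty$, $\vc{m}_n:=\sum_ll\vc{A}_n(l)\vc{e}$ converges to
a vector $\vc{m}$ with $\sigma:=\vc{\pi}\vc{m}<0$.
\end{enumerate}
\end{assumpt}

\begin{rem}
Assumption~\ref{as-GIG} implies Assumption~\ref{as-LD}. For positive
recurrence, see Asmussen (2003, Chapter~XI, Proposition~3.1). The other
conditions hold because the increment from state $(n,i)$, $n\ge1$, is
distributed as $\max(Z,-n)$, where $\PP(Z=l)=[\vc{A}(l)\vc{e}]_i$.
\end{rem}

Let $\vc{x}=(\vc{x}(0),\vc{x}(1),\dots)$ be the stationary distribution,
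partitioned by level. Put $\ox(k)=\sum_{n>k}\vc{x}(n)$ and
$u(k)=\ox(k)\vc{e}$. Let $(X,S)$ have distribution $\vc{x}$, let $(X',S')$ be
the state one step later, and let $\xi=X'-X$. For $k\in\bbZ_+$, define
\begin{equation}\label{def-h}
\vc{d}_n(k)=\sum_{l>k}(l-k)\vc{A}_n(l)\vc{e},\qquad
h(k)=\frac{1}{|\sigma|}\sum_{n=0}^\infty\vc{x}(n)\vc{d}_n(k)
=\frac{\EE[(\xi-k)^+]}{|\sigma|}.
\end{equation}
These sequences are nonincreasing and convex in $k$, and tend to zero. In the
GI/G/1-type case we write $\vc{d}$ for the common value of $\vc{d}_n$, $n\ge1$.
Then $|\sigma|h=\vc{x}(0)\vc{d}_0+\ox(0)\vc{d}$.

\subsection{Long-tailed sequences and a renewal equation}\label{sec-ren}

\begin{defn}
A sequence $a$ is long-tailed if it is strictly positive and $a(k+1)\sim a(k)$.
For a random variable $Y$ in $\bbZ_+$, let $\Sigma_n$ be the sum of $n$
independent copies of $Y$. We write $Y\in\calL$ if $\PP(Y>k)$ is long-tailed.
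We write $Y\in\calS$, and call $Y$ subexponential, if in addition
$\PP(\Sigma_2>k)\sim2\PP(Y>k)$.
\end{defn}

We use three standard facts (Foss et al.\ 2013, Chapter~3). Let $Y\in\calS$.
Any tail asymptotic to a positive multiple of $\PP(Y>k)$ is subexponential. For
each $n$, $\PP(\Sigma_n>k)\sim n\PP(Y>k)$. For each $\eps>0$, Kesten's bound
$\PP(\Sigma_n>k)\le C(1+\eps)^n\PP(Y>k)$ holds for all $n$ and $k$.

\begin{rem}\label{rem-convex}
Let $a$ be long-tailed, and let $b=O(a)$ be nonnegative, nonincreasing and
convex. Then $b(k-1)-b(k)\le b(k-L)/L$ for each fixed $L\in\bbN$ and $k\ge L$.
Hence $b(k-1)-b(k)=o(a(k))$. In particular, $b$ is long-tailed if $b\asymp a$.
\end{rem}

In the rest of this subsection, $h$ is not necessarily given by \eqref{def-h}.
For a sequence $g$, put $\gamma(0)=0$ and $\gamma(k)=g(k-1)-g(k)$ for $k\ge1$.
We call $(h,g)$ an \emph{admissible pair} if both sequences are nonincreasing
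and tend to zero, $h$ is long-tailed, and $\gamma=o(h)$. For $t>0$, let $w_t$
be the unique solution of
\begin{equation}\label{renewal}
\{1+tg(0)\}w_t(k)=h(k)+t\,\gamma*w_t(k),\qquad k\in\bbZ_+.
\end{equation}
Explicitly,
\begin{equation}\label{series}
w_t=r_t*h,\qquad
r_t=\sum_{n=0}^\infty\frac{t^n}{\{1+tg(0)\}^{n+1}}\,\gamma^{*n}.
\end{equation}
Here $r_t$ is a compound geometric distribution. Thus $w_t(k)\to0$ and
$h=O(w_t)$. We write $w=w_1$ and $r=r_1$.

The first lemma is related to the closure of $\calL$ under random sums (see Xu
et al.\ 2015 and the references there). Here $g$ need not be long-tailed.

\begin{lem}\label{lem-long}
Let $(h,g)$ be admissible and $t>0$. Then $r_t(k-j)=o(w_t(k))$ for each
$j\in\bbZ_+$, and $w_t$ is long-tailed. Moreover, for fixed $K,N\in\bbZ_+$,
\begin{equation}\label{trunc}
h(k)+t\sum_{j=K+1}^{k-N}\gamma(j)w_t(k-j)\sim\{1+tg(K)\}w_t(k).
\end{equation}
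\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app-long}.
\end{proof}

\begin{defn}
An admissible pair satisfies \emph{condition} (B) if, for some $m\in\bbZ_+$,
\[
w(k)=O\Big(\sum_{n=0}^m\gamma^{*n}*h(k)\Big).
\]
\end{defn}

Informally, (B) says that a bounded number of large jumps accounts for a fixed
fraction of $w(k)$. Conditions of this kind appear in the study of
O-subexponential compound distributions; see Shimura and Watanabe (2005,
Theorem~1.1) and Xu et al.\ (2015, Theorem~2.2).

\begin{lem}\label{lem-t}
Let $(h,g)$ be admissible.
\begin{enumerate}
\item[(a)] For $0<s<1<t<2$, we have $w_s=O(w)$, $w=O(w_t)$ and
$w_t=O(w_s^{\theta})$, where $\theta=\theta(s,t)\in(0,1]$ tends to one as
$s,t\to1$.
\item[(b)] If {\rm(B)} holds, then $\sup_k|w_t(k)/w(k)-1|\to0$ as $t\to1$.
\item[(c)] If $w_t=O(w_s)$ for some $1\le s<t$, then {\rm(B)} holds.
\end{enumerate}
\end{lem}

\begin{proof}
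If $g(0)=0$, then $w_t=h$ and the claims are trivial. Otherwise, put
\[
f=\frac{\gamma}{g(0)},\qquad p_t=\frac{tg(0)}{1+tg(0)},\qquad
b_n=f^{*n}*h,\qquad F_t=\sum_{n=0}^\infty p_t^nb_n.
\]
Then $w_t=(1-p_t)F_t$, $b_n\le h(0)$, and $F_t$ is nondecreasing in $t$.

(a) Define $\theta$ by $p_t=p_s^\theta p_2^{1-\theta}$. H\"older's inequality
gives $F_t\le F_s^\theta F_2^{1-\theta}$, and $F_2$ is bounded.

(b) By (B), there is $c\in(0,1)$ such that, on all of $\bbZ_+$,
\[
p_1^{m+1}f^{*(m+1)}*F_1=\sum_{n>m}p_1^nb_n\le cF_1.
\]
Iteration gives $\sum_{n\ge j(m+1)}p_1^nb_n\le c^jF_1$ for $j\in\bbZ_+$. Hence
\[
\sup_k\Big|\frac{F_t(k)}{F_1(k)}-1\Big|
\le\sum_{n=0}^\infty\big|(p_t/p_1)^n-1\big|\,c^{\lfloor n/(m+1)\rfloor}.
\]
The right side tends to zero as $t\to1$, by dominated convergence.

(c) We have $\sum_{n>m}p_s^nb_n\le(p_s/p_t)^mF_t\le F_s/2$ if $m$ is large.
Therefore $F_1\le F_s\le2\sum_{n\le m}b_n$.
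\end{proof}

\section{Main Result}\label{sec-main}

We begin with the theorem that we extend, written in our notation.

\begin{prop}[Masuyama 2016, Theorem~3.1]\label{prop-M}
Let Assumption~\ref{as-GIG} hold. Suppose that for some $Y\in\calS$,
\[
\lim_{k\to\infty}\frac{\vc{d}(k)}{\PP(Y>k)}=\vc{c}_A,\qquad
\lim_{k\to\infty}\frac{\vc{d}_0(k)}{\PP(Y>k)}=\vc{c}_B,
\]
where the finite vectors $\vc{c}_A$ and $\vc{c}_B$ are not both zero. Then
\[
\ox(k)\sim\frac{\vc{x}(0)\vc{c}_B+\ox(0)\vc{c}_A}{|\sigma|}\,\PP(Y>k)\,\vc{\pi}.
\]
\end{prop}

From now on $h$ is given by \eqref{def-h}. We replace the tail condition of
Proposition~\ref{prop-M} with the following one.

\begin{assumpt}\label{as-tail}
(i) $h$ is long-tailed. (ii) There is $C_0<\infty$ such that
$\vc{d}_n(k)\le C_0h(k)\vc{e}$ for all $n,k\in\bbZ_+$.
\end{assumpt}

\begin{defn}
Let $\{\vc{g}(k)\}$ be a nonincreasing sequence of nonnegative $M\times1$
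vectors with $\vc{g}(k)=O(h(k))$ and $\vc{g}(k-1)-\vc{g}(k)=o(h(k))$. It is an
\emph{upper envelope} if for each $\eps>0$ there is $K$ such that
\[
\vc{d}_n(k)\le(1+\eps)\vc{g}(k)\qquad\text{for all }n,k\ge K.
\]
It is a \emph{lower envelope} if the same holds for the inequality
$\vc{d}_n(k)\ge(1-\eps)\vc{g}(k)$. It is an \emph{exact envelope} if it is
both.
\end{defn}

Given an envelope, we put $g(k)=\vc{\pi}\vc{g}(k)/|\sigma|$. Under
Assumption~\ref{as-tail} the pair $(h,g)$ is admissible. The symbols $\gamma$,
$r_t$, $w_t$ and (B) refer to this pair.

\begin{rem}\label{rem-GIG}
For a chain satisfying Assumption~\ref{as-GIG}, the only requirement is that
$h$ be long-tailed. Indeed, Assumption~\ref{as-tail}(ii) holds because
$\vc{x}(0)$ and $\ox(0)$ are strictly positive, and $\vc{g}=\vc{d}$ is an exact
envelope by Remark~\ref{rem-convex}. Further, $h$ has the same order as the sum
of all entries of $\vc{d}_0$ and $\vc{d}$. Both long-tailedness and (B) can
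therefore be checked on this sum, without knowledge of $\vc{x}$.
\end{rem}

Our main result is as follows.

\begin{thm}\label{thm-main}
Let Assumptions~\ref{as-LD} and~\ref{as-tail} hold.
\begin{enumerate}
\item[(a)] If $\vc{g}$ is an upper envelope, then
$\limsup_{k\to\infty}\ox(k)/w_t(k)\le\vc{\pi}$ for every $t>1$.
\item[(b)] If $\vc{g}$ is a lower envelope, then
$\liminf_{k\to\infty}\ox(k)/w_t(k)\ge\vc{\pi}$ for every $t\in(0,1)$.
\item[(c)] If $\vc{g}$ is an exact envelope, then
$\log[\ox(k)]_i\sim\log w(k)$ for every $i\in\bbM$.
\item[(d)] If $\vc{g}$ is an exact envelope and {\rm(B)} holds, then
\begin{equation}\label{exact}
\lim_{k\to\infty}\frac{\ox(k)}{w(k)}=\vc{\pi}.
\end{equation}
\end{enumerate}
In particular, all four statements apply with $\vc{g}=\vc{d}$ to every chain
that satisfies Assumption~\ref{as-GIG} and has a long-tailed $h$.
\end{thm}

Condition (B) is optimal in the following sense. Let $\vc{T}$ and
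$\widetilde{\vc{T}}$ satisfy Assumption~\ref{as-GIG}, and mark the quantities
of the second chain with a tilde. We call $\widetilde{\vc{T}}$
\emph{tail-equivalent} to $\vc{T}$ if
\begin{enumerate}
\item[(i)] $\widetilde{\vc{B}}(l)=\vc{B}(l)$ for all $l$, and
$\widetilde{\vc{A}}(l)=\vc{A}(l)$ for $l\le0$;
\item[(ii)] $\sum_l\widetilde{\vc{A}}(l)=\sum_l\vc{A}(l)$ and
$\sum_ll\widetilde{\vc{A}}(l)=\sum_ll\vc{A}(l)$;
\item[(iii)] $\widetilde{\vc{A}}(l)=(1+\eps_l)\vc{A}(l)$ for all large $l$,
with scalars $\eps_l\to0$.
\end{enumerate}

\begin{thm}\label{thm-opt}
Let Assumption~\ref{as-GIG} hold, let $h$ be long-tailed, and take
$\vc{g}=\vc{d}$. The following are equivalent.
\begin{enumerate}
\item[(a)] Condition {\rm(B)} holds.
\item[(b)] Every $\widetilde{\vc{T}}$ tail-equivalent to $\vc{T}$ satisfies
$\sum_{n>k}\widetilde{\vc{x}}(n)\sim r*\widetilde h(k)\,\vc{\pi}$, where $r$ is
computed from $\vc{T}$.
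\item[(c)] Every $\widetilde{\vc{T}}$ tail-equivalent to $\vc{T}$ satisfies
$\widetilde u=O(u)$.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem~\ref{thm-opt} concerns a class of chains. For one individual chain,
(B) is not necessary for \eqref{exact}. For the M$^X$/M/1 queue, for example,
$u=w$ is the Pollaczek--Khinchine formula, whatever the batch size
distribution. Section~\ref{sec-ex} gives one for which (B) fails.
\end{rem}

We now compare Theorem~\ref{thm-main} with Proposition~\ref{prop-M}. Suppose
first that $h$ is asymptotic to a multiple of a subexponential tail. Then (B)
holds with $m=0$, for any envelope. To see this, assume $g(0)>0$ and choose $C$
so large that the subexponential tail $\PP(Y>k)=\min\{1,Ch(k)\}$ dominates both
$g(k)/g(0)$ and $h(k)/h(0)$. Then
$\gamma^{*n}*h(k)\le g(0)^nh(0)\PP(\Sigma_{n+1}>k)$, and Kesten's bound gives
$w=O(h)$. On the other hand, Section~\ref{sec-ex} shows that (B) can hold even
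when $w/h$ is unbounded. Thus (B) is strictly weaker than subexponentiality.

With a reference variable $Y$, the formula becomes explicit. For $a\ge0$, let
\[
\Psi_a(k)=\sum_{n=1}^\infty\frac{a^{n-1}}{(1+a)^{n+1}}\,\PP(\Sigma_n>k).
\]

\begin{coro}\label{coro-Y}
Let Assumption~\ref{as-LD} hold and $Y\in\calL$. Suppose that
$\vc{d}_n(k)\le C\PP(Y>k)\vc{e}$ for all $n$ and $k$. Suppose also that the
limits $\vc{c}_n=\lim_{k}\vc{d}_n(k)/\PP(Y>k)$ exist and are not all zero. Put
$\beta=\sum_n\vc{x}(n)\vc{c}_n/|\sigma|$.
\begin{enumerate}
\item[(a)] If $Y\in\calS$, then $\ox(k)\sim\beta\,\PP(Y>k)\,\vc{\pi}$.
\item[(b)] Suppose that $\vc{d}_n(k)/\PP(Y>k)\to\vc{c}_A\ne\vc{0}$ as
$\min(n,k)\to\infty$, and put $\alpha=\vc{\pi}\vc{c}_A/|\sigma|$. If
$\Psi_\alpha(k)=O(\PP(\Sigma_m>k))$ for some $m$, then
$\ox(k)\sim\beta\,\Psi_\alpha(k)\,\vc{\pi}$.
\end{enumerate}
\end{coro}

Proposition~\ref{prop-M} is the GI/G/1-type case of (a).

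\begin{proof}
Write $y(k)=\PP(Y>k)$. Dominated convergence gives $h\sim\beta y$, so
Assumption~\ref{as-tail} holds. If $g=ay$, then $r$ has generating function
$1/(1+a-a\EE[z^Y])$. Hence
\begin{equation}\label{r-y}
r*y(k)=\sum_{n=0}^\infty\frac{a^n}{(1+a)^{n+1}}\PP(\Sigma_n\le k<\Sigma_{n+1})
=\Psi_a(k).
\end{equation}
In the same way $r_t*y=\Psi_{ta}$. Since $r_t(k-j)=o(w_t(k))$ for fixed $j$,
the relation $h\sim\beta y$ yields $w_t\sim\beta\Psi_{ta}$.

(a) The sequence $Cy\vc{e}$ is an upper envelope and $\vc{0}$ is a lower one.
By Kesten's bound and dominated convergence, $\Psi_a\sim y$ for all $a\ge0$.
Now apply Theorem~\ref{thm-main}(a) and~(b).

(b) The sequence $y\vc{c}_A$ is a lower envelope, and
$y(\vc{c}_A+\delta\vc{e})$ is an upper one for every $\delta>0$. So $\ox(k)$
lies asymptotically between $\beta\Psi_a(k)\vc{\pi}$ and
$\beta\Psi_b(k)\vc{\pi}$ whenever $0<a<\alpha<b$. For the admissible pair
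$(y,\alpha y)$, the tail
$\PP(\Sigma_m>k)=\sum_{n<m}\PP(\Sigma_n\le k<\Sigma_{n+1})$ is a linear
combination of $\gamma^{*n}*y(k)$, $n<m$. This pair therefore satisfies (B). By
Lemma~\ref{lem-t}(b), $\Psi_a/\Psi_\alpha\to1$ uniformly as $a\to\alpha$, and
the claim follows.
\end{proof}

The proof of Theorem~\ref{thm-main} rests on two further lemmas. For
$K\in\bbN$, define the nonincreasing sequence
\[
\Phi_K(k)=\frac{1}{|\sigma|}\sum_{n=0}^\infty
\vc{x}(n)\,\vc{d}_n(\max(k-n,K)).
\]
The first lemma compares $\ox$ with $\Phi_K$ and needs no tail assumption.

\begin{lem}\label{lem-flux}
Let Assumption~\ref{as-LD} hold and $\eps\in(0,1)$. For every sufficiently
large $K$ there is $L>K$ such that, for all large $k$,
\[
\ox(k+L)\le\{\Phi_K(k)+\eps u(k-L)\}\vc{\pi},\qquad
\ox(k-L)\ge(1-\eps)\Phi_K(k)\vc{\pi}.
\]
\end{lem}

\begin{proof}
The proof is given in Appendix~\ref{app-flux}.
\end{proof}

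Let $v_+(k)$ and $v_-(k)$ be the maximum and the minimum of
$[\ox(k)]_i/\pi_i$ over $i\in\bbM$. Then $0<v_-\le u\le v_+$.

\begin{lem}\label{lem-conv}
Let Assumptions~\ref{as-LD} and~\ref{as-tail} hold and $\eps\in(0,1)$. If
$\vc{g}$ is an upper envelope, then for every sufficiently large $K$ and all
large $k$,
\[
\Phi_K(k)\le(1+\eps)\Big\{h(k)+\sum_{j=K+1}^k\gamma(j)v_+(k-j)\Big\}.
\]
If $\vc{g}$ is a lower envelope, then in the same sense
\[
\Phi_K(k)\ge(1-\eps)\Big\{h(k)+\sum_{j=K+1}^k\gamma(j)v_-(k-j)\Big\}.
\]
\end{lem}

\begin{proof}
Let $k\ge2K$. For the levels $n\le K$, monotonicity and
Assumption~\ref{as-tail}(ii) give
\begin{equation}\label{low}
\{|\sigma|-C_0u(K)\}h(k)\le\sum_{n\le K}\vc{x}(n)\vc{d}_n(k-n)
\le|\sigma|h(k-K).
\end{equation}
For the levels $n>K$, we may replace $\vc{d}_n$ with $(1+\eps)\vc{g}$ in the
upper bound and with $(1-\eps)\vc{g}$ in the lower bound, provided $K$ is
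large. For such $n$,
\[
\vc{g}(\max(k-n,K))=\vc{g}(k-K)
+\sum_{j=K+1}^{k-K}1_{\{n>k-j\}}\{\vc{g}(j-1)-\vc{g}(j)\}.
\]
Therefore
\[
\sum_{n>K}\vc{x}(n)\vc{g}(\max(k-n,K))
=\ox(K)\vc{g}(k-K)+\sum_{j=K+1}^{k-K}\ox(k-j)\{\vc{g}(j-1)-\vc{g}(j)\}.
\]
The first term on the right lies between $0$ and $Cu(K)h(k-K)$, with $C$
independent of $K$. The $j$th term of the sum lies between
$|\sigma|\gamma(j)v_-(k-j)$ and $|\sigma|\gamma(j)v_+(k-j)$. Including the
indices $k-K<j\le k$ changes these bounds by $o(h(k))$, because $\gamma=o(h)$
and $h$ is long-tailed. We add \eqref{low}, and use $h(k-K)\sim h(k)$ and
$\lim_{K\to\infty}u(K)=0$. This gives both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
(a) Fix $t>1$ and $\eps\in(0,1)$. Choose $K$ so large that $tg(K)\le\eps$ and
Lemmas~\ref{lem-flux} and~\ref{lem-conv} apply, and take $L$ from
Lemma~\ref{lem-flux}. For all large $k$,
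\[
v_+(k+L)\le(1+\eps)\Big\{h(k)+\sum_{j=K+1}^k\gamma(j)v_+(k-j)\Big\}
+\eps v_+(k-L).
\]
Put $z(k)=v_+(k)/w_t(k)$. For fixed $N\in\bbZ_+$, put
$z_N(k)=\max_{N\le l\le k}z(l)$. The terms with $j>k-N$ contribute $o(h(k))$.
In the other terms we use $v_+(l)\le z_N(k)w_t(l)$. Lemma~\ref{lem-long} then
gives
\begin{equation}\label{rec-up}
z(k+L)\le\{1+o(1)\}\big[(1+\eps)^2\max\{1,z_N(k)/t\}+\eps z_N(k)\big].
\end{equation}

First take $N=0$ and $\eps$ so small that $(1+\eps)^2/t+\eps<1$. Then
$z(k+L)\le\max\{t,z_0(k)\}$ for all large $k$, so $z$ is bounded by induction.
Let $z^*=\limsup_kz(k)<\infty$. In \eqref{rec-up}, let $k\to\infty$, then
$N\to\infty$, and then $\eps\downarrow0$. We obtain $z^*\le\max(1,z^*/t)$.
Since $t>1$, this forces $z^*\le1$.

(b) Fix $t\in(0,1)$, $\eps\in(0,1)$ and $N\in\bbZ_+$. We use the lower bounds
of the two lemmas and drop some nonnegative terms. For a suitable $L$ and all
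large $k$,
\[
v_-(k-L)\ge(1-\eps)^2\Big\{h(k)+\sum_{j=L+1}^{k-N}\gamma(j)v_-(k-j)\Big\}.
\]
Now put $z(k)=v_-(k)/w_t(k)>0$ and $z_N(k)=\min_{N\le l<k-L}z(l)$. By
Lemma~\ref{lem-long},
\begin{equation}\label{rec-low}
z(k-L)\ge\{1+o(1)\}(1-\eps)^2\min\{1,z_N(k)/t\}.
\end{equation}
If $N=0$ and $(1-\eps)^2>t$, then $z(k-L)\ge\min\{t,z_0(k)\}$ for all large
$k$. By induction, $z_*=\liminf_kz(k)$ is positive. Taking limits in
\eqref{rec-low} as before gives $z_*\ge\min(1,z_*/t)$. Since $t<1$, this forces
$z_*\ge1$.

(c) Let $0<s<1<t<2$. By (a), (b) and Lemma~\ref{lem-t}(a), both $[\ox(k)]_i$
and $w(k)$ lie between $C^{-1}w_s(k)$ and $Cw_s(k)^\theta$. Since $w_s(k)\to0$,
every limit point of the ratio of their logarithms lies in $[\theta,1/\theta]$.
Now let $s,t\to1$.

(d) Let $t\to1$ in (a) and (b), and use Lemma~\ref{lem-t}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-opt}]
We start with an observation. Let a chain satisfy Assumption~\ref{as-GIG}, have
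the same blocks $\vc{B}(l)$ as $\vc{T}$, and satisfy
$\vc{A}(l)/2\le\widetilde{\vc{A}}(l)\le2\vc{A}(l)$ for large $l$. Then
$\widetilde h\asymp h$ by Remark~\ref{rem-GIG}, and $\widetilde h$ is
long-tailed by Remark~\ref{rem-convex}.

(a) $\Rightarrow$ (b). A tail-equivalent chain has the same $\vc{\pi}$ and
$\sigma$, and has $\vc{d}$ as an exact envelope. The pair $(\widetilde h,g)$
satisfies (B) because $\widetilde h\asymp h$. So Theorem~\ref{thm-main}(d)
applies.

(b) $\Rightarrow$ (c). Since $\vc{T}$ is tail-equivalent to itself,
$\widetilde u\sim r*\widetilde h\asymp r*h\sim u$.

(c) $\Rightarrow$ (a). Suppose that (B) fails. We construct a tail-equivalent
chain that violates (c).

\emph{Step 1: a family of chains.} Call a pair of phases $(i,j)$ unbounded if
$[\vc{A}(l)]_{i,j}>0$ for infinitely many $l\in\bbN$. For each unbounded pair,
fix two such values $l_{ij}<l'_{ij}$. Let $K\in\bbN$ exceed all these values,
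and be so large that $[\vc{A}(l)]_{i,j}=0$ for $l\ge K$ and all other pairs.

For a sequence $\eps=(\eps_l)_{l\ge K}$ in $[0,1]$, replace $\vc{A}(l)$ with
$(1+\eps_l)\vc{A}(l)$ for $l\ge K$. Then, for each unbounded pair, correct the
$(i,j)$th entries at $l_{ij}$ and $l'_{ij}$ so that $\sum_l[\vc{A}(l)]_{i,j}$
and $\sum_ll[\vc{A}(l)]_{i,j}$ regain their original values. The corrections
solve a fixed nonsingular system of two linear equations. They are at most
$C\sum_{l\ge K}l[\vc{A}(l)]_{i,j}$ in absolute value. We enlarge $K$ so that
the corrected entries are positive for every $\eps$.

The resulting matrix $\vc{T}^\eps$ is stochastic, and its positive entries are
in the same positions as those of $\vc{T}$. It satisfies
Assumption~\ref{as-GIG} with the same $\vc{\pi}$ and $\sigma$. It is
tail-equivalent to $\vc{T}$ if $\eps_l\to0$. Let $u^\eps$ and $h^\eps$ be its
versions of $u$ and $h$.

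\emph{Step 2: semicontinuity.} Each entry of $\vc{T}^\eps$ is continuous under
pointwise convergence of $\eps$. The mean return time to a state is a sum, over
finite paths, of nonnegative continuous functions of $\eps$. It is therefore
lower semicontinuous, and each stationary probability is upper semicontinuous.
Since $1-u^\eps(k)$ is a finite sum of stationary probabilities, $u^\eps(k)$ is
lower semicontinuous in $\eps$.

\emph{Step 3: eventually constant perturbations.} Suppose that
$\eps_l=\delta>0$ for all large $l$. Then $(1+\delta)\vc{d}$ is an exact
envelope for $\vc{T}^\eps$. Choose $1<s<t<1+\delta$.
Theorem~\ref{thm-main}(b) for $\vc{T}^\eps$, with parameter $t/(1+\delta)$,
gives $w_t\asymp r_t*h^\eps=O(u^\eps)$. Theorem~\ref{thm-main}(a) for $\vc{T}$
gives $u=O(w_s)$. By Lemma~\ref{lem-t}(c), $w_t/w_s$ is unbounded. Hence
$u^\eps/u$ is unbounded.

\emph{Step 4: vanishing perturbations.} Let $E$ be the set of sequences in
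$[0,1]$ that tend to zero. It is complete in the supremum metric. By Step~2,
\[
E_m=\{\eps\in E: u^\eps(k)>m\,u(k)\text{ for some }k\}
\]
is open for each $m\in\bbN$. To see that it is dense, take $\eps\in E$ and
$\delta\in(0,1)$, and put $\eps'_l=\max(\eps_l,\delta)$. By Step~3,
$u^{\eps'}(k)>m\,u(k)$ for some $k$. Let $\eps^{(n)}$ agree with $\eps'$ up to
index $n$ and with $\eps$ afterwards. These sequences lie in $E$, are within
distance $\delta$ of $\eps$, and converge pointwise to $\eps'$. By Step~2, they
lie in $E_m$ for large $n$.

Baire's theorem now gives some $\eps\in\bigcap_mE_m$. The chain $\vc{T}^\eps$
is tail-equivalent to $\vc{T}$, and $u^\eps/u$ is unbounded.
\end{proof}

\section{Application to a BMAP Queue with Bulk Service}\label{sec-app}

\subsection{Model description}

Customers arrive according to a batch Markovian arrival process (BMAP) with
background states $\bbM$. The matrix $\vc{D}(l)$, $l\in\bbN$, contains the
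rates of the background transitions that bring $l$ customers, and $\vc{C}$
governs the transitions that bring none. The background generator
$\vc{C}+\vc{D}$, where $\vc{D}=\sum_l\vc{D}(l)$, is irreducible with stationary
probability vector $\vc{\varpi}$. The arrival rate
$\lambda=\vc{\varpi}\sum_ll\vc{D}(l)\vc{e}$ is positive and finite.

When $n$ customers are present, a group of $l$ customers departs at rate
$\mu_n(l)$, where $1\le l\le\min(n,b)$ and $b\in\bbN$ is fixed. We assume that
\[
\mu_n:=\sum_ll\mu_n(l)\to\mu\in(\lambda,\infty)\qquad(n\to\infty),
\]
and that the joint process of the queue length and the background state is
irreducible. The BMAP/M/$c$ queue is an example. Put $\rho=\lambda/\mu$.

Let $\vc{\phi}\ge\vc{0}$ solve
$(\vc{C}+\vc{D})\vc{\phi}=\lambda\vc{e}-\sum_ll\vc{D}(l)\vc{e}$. The function
$n+[\vc{\phi}]_i$ has drift $\lambda-\mu_n$ at $(n,i)$. The process is thus
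positive recurrent by Foster's criterion. Let $Q$ and $J$ be the stationary
queue length and background state.

\subsection{Asymptotic formulas for the queue length}

Let $Y$ have the equilibrium batch size distribution
\[
\PP(Y=k)=\lambda^{-1}\vc{\varpi}\sum_{l\ge k}\vc{D}(l)\vc{e},\qquad k\in\bbN,
\]
and define the Pollaczek--Khinchine series
\[
W(k)=\sum_{n=1}^\infty(1-\rho)\rho^n\,\PP(\Sigma_n>k).
\]

\begin{thm}\label{thm-queue}
If $Y\in\calL$, then $\log\PP(Q>k,J=i)\sim\log W(k)$ for all $i\in\bbM$. If, in
addition,
\begin{equation}\label{B-queue}
W(k)=O(\PP(\Sigma_n>k))\quad\text{for some }n\in\bbN,
\end{equation}
then $\PP(Q>k,J=i)\sim\varpi_iW(k)$.
\end{thm}

\begin{proof}
The transition rates are bounded, so we may uniformize the process at some rate
$\Lambda$. The resulting chain satisfies Assumption~\ref{as-LD} with
$\vc{A}=\vc{I}+(\vc{C}+\vc{D})/\Lambda$, $\vc{\pi}=\vc{\varpi}$ and
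$\sigma=(\lambda-\mu)/\Lambda$. For every $n\ge0$,
\[
\vc{d}_n(k)=\vc{g}(k):=\Lambda^{-1}\sum_{l>k}(l-k)\vc{D}(l)\vc{e}.
\]
Since $\sum_n\vc{x}(n)=\vc{\varpi}$, we get $h(k)=g(k)=\alpha\PP(Y>k)$ with
$\alpha=\rho/(1-\rho)$. As in Remark~\ref{rem-GIG}, Assumption~\ref{as-tail}
holds and $\vc{g}$ is an exact envelope. By \eqref{r-y},
$w=\alpha\Psi_\alpha=W$. Finally,
$\gamma^{*n}*h(k)=\alpha^{n+1}\PP(\Sigma_n\le k<\Sigma_{n+1})$, so (B) is
equivalent to \eqref{B-queue}. The claims follow from
Theorem~\ref{thm-main}(c) and~(d).
\end{proof}

\subsection{Batch sizes outside the subexponential class}\label{sec-ex}

We give one example on each side of condition (B). Mixtures over rapidly
growing scales are a familiar source of such examples; see Xu et al.\ (2015).

Let $\tau_0=2$ and let $\tau_m\ge\tau_{m-1}^2$ be even integers. Suppose that
the only batch sizes are $\tau_1,\tau_2,\dots$, and that
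$\vc{\varpi}\vc{D}(\tau_m)\vc{e}$ is proportional to $1/(\tau_{m-1}\tau_m)$.
Then $Y$ can be generated as follows. Choose a \emph{type} $m\in\bbN$ with
probability $a_m=\kappa/\tau_{m-1}$, where $\kappa$ is the normalizing
constant, and take $Y$ uniform on $\{1,\dots,\tau_m\}$. Note that
$\sum_{l\ge m}a_l\le2a_m$. For $\tau_{m-1}<k\le\tau_m$, we have
$\PP(Y=k)\le2a_m/\tau_m$ and $\PP(Y>k)\ge a_{m+1}/2=\kappa/(2\tau_m)$. Hence
$Y\in\calL$.

\begin{prop}\label{prop-ex}
\begin{enumerate}
\item[(a)] If $\tau_m=2^{3^m}$, then \eqref{B-queue} holds with $n=2$. Thus
$\PP(Q>k,J=i)\sim\varpi_iW(k)$. As $m\to\infty$,
\[
\PP(Q>\tau_m)\sim\frac12\Big(\frac{\kappa\rho}{1-\rho}\Big)^2\tau_m^{-2/3},
\qquad\text{whereas}\qquad
\PP(Y>\tau_m)\sim\kappa\,\tau_m^{-1}.
\]
\item[(b)] If $\tau_m=2^{(m+1)!}$, then \eqref{B-queue} fails.
\end{enumerate}
\end{prop}

\begin{proof}
(a) We first show that
\begin{equation}\label{cubic}
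\PP(\Sigma_n>k)\le Cn^3\,\PP(\Sigma_2>k),\qquad n\ge2,\ k\ge\tau_1/2.
\end{equation}
Choose $m$ with $\tau_m/2\le k<\tau_{m+1}/2$. Then
$\PP(\Sigma_2>k)\ge a_{m+1}/2=\kappa/(2\tau_m)$. If $n\tau_{m-1}>k$, then
$n^3>\tau_m^2/8\ge\tau_m$ and \eqref{cubic} is immediate.

Assume that $n\tau_{m-1}\le k$. Let $V$ be the total of those summands of
$\Sigma_n$ that have type $m$. Conditioning on the types shows that
$\PP(V=l)\le na_m/\tau_m$ for $l\ge1$. Consider three events:
\begin{itemize}
\item some summand has type greater than $m$;
\item at least three summands have type $m$;
\item $k-n\tau_{m-1}<V\le k$.
\end{itemize}
Their probabilities are at most $2\kappa n/\tau_m$, $\kappa^3n^3/\tau_m$ and
$\kappa n^2/\tau_m$, respectively. Outside these events, $\Sigma_n>k$ holds if
and only if $V>k$, and $V$ has at most two summands. Hence
$\PP(\Sigma_n>k)\le n^2\PP(\Sigma_2>k)+Cn^3/\tau_m$. This proves \eqref{cubic},
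and so \eqref{B-queue}.

For $k=\tau_m$, a single summand of type $m$ cannot exceed $k$. The sum of two
does so with probability tending to $1/2$. The same decomposition therefore
gives, for each fixed $n$,
\[
\lim_{m\to\infty}\tau_m^{2/3}\,\PP(\Sigma_n>\tau_m)
=\binom n2\frac{\kappa^2}{2}.
\]
By \eqref{cubic}, we may sum these limits with weights $(1-\rho)\rho^n$. Since
$\sum_n(1-\rho)\rho^n\binom n2=\rho^2/(1-\rho)^2$, the first formula follows.
The second holds because $\PP(Y>\tau_m)\sim a_{m+1}$.

(b) Fix $n$. We have
$\PP(\Sigma_n>n\tau_m)\le n\PP(Y>\tau_m)\le2\kappa n\,\tau_{m-1}^{-(m+1)}$,
while
\[
W(n\tau_m)\ge(1-\rho)\rho^{2n}\PP(Y>\tau_m/2)^{2n}
\ge(1-\rho)(\kappa\rho/2)^{2n}\,\tau_{m-1}^{-2n}.
\]
So $W(n\tau_m)/\PP(\Sigma_n>n\tau_m)\to\infty$ as $m\to\infty$.
\end{proof}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem-long}}\label{app-long}

Replacing $g$ with $tg$, we may take $t=1$. The case $g(0)=0$ is trivial, so
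let $g(0)>0$. Put $f=\gamma/g(0)$ and $p=g(0)/\{1+g(0)\}$. Then $f=o(h)$ and
\begin{equation}\label{rw}
r=(1-p)\sum_{n\ge0}p^nf^{*n},\qquad w=(1-p)\sum_{n\ge0}p^nf^{*n}*h.
\end{equation}

We first prove $r=o(w)$. If $n\ge1$ summands add up to $k$, one of them is at
least $k/n$. So, for each fixed $n\ge1$,
\begin{equation}\label{fixed-n}
f^{*n}(k)\le n\sum_{k/n\le j\le k}f(j)f^{*(n-1)}(k-j)=o(w(k)).
\end{equation}

To handle large $n$, choose $\theta\in(0,1-p)$ and then $c\in(0,1)$ such that
$q:=\theta^{-c}(p+\theta)<1$. Then
\begin{equation}\label{binom}
\sum_{b\le cn}\binom nbp^{n-b}
\le\theta^{-cn}\sum_{b=0}^n\binom nb\theta^bp^{n-b}=q^n.
\end{equation}
Fix $\delta>0$, and choose $L$ such that $f(j)\le\delta h(j)$ for $j>L$. Let
$Z_1,Z_2,\dots$ be independent with distribution $f$. Put $U_n=Z_1+\dots+Z_n$,
and let $\nu_n$ be the number of $i\le n$ with $Z_i>L$. By symmetry,
\begin{equation}\label{many}
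\PP(U_n=k,\nu_n>cn)\le\frac{\EE[\nu_n;U_n=k]}{cn}
=\frac{\PP(U_n=k,Z_1>L)}{c}\le\frac{\delta}{c}\,f^{*(n-1)}*h(k).
\end{equation}
The summands that do not exceed $L$ add up to at most $nL$. Since $h$ is
nonincreasing,
\[
\PP(U_n=k,\nu_n=b)\le\binom nb\sum_{l=0}^{\min(k,nL)}f^{*b}(k-l)
\le\binom nb\frac{f^{*b}*h(k)}{h(nL)}.
\]
By \eqref{rw}, $(1-p)p^bf^{*b}*h\le w$. Together with \eqref{binom}, this gives
\begin{equation}\label{few}
(1-p)p^n\,\PP(U_n=k,\nu_n\le cn)\le\frac{q^n}{h(nL)}\,w(k).
\end{equation}

We use \eqref{fixed-n} for $n\le n_0$, and \eqref{many} and \eqref{few} for
$n>n_0$. The result is
\[
\limsup_{k\to\infty}\frac{r(k)}{w(k)}
\le\frac{\delta}{c}+\sum_{n>n_0}\frac{q^n}{h(nL)}.
\]
The series converges by the ratio test, since $h$ is long-tailed. Letting
$n_0\to\infty$ and then $\delta\downarrow0$, we get $r=o(w)$.

Next, $c_0:=\inf_jh(j+1)/h(j)$ is positive, and $w(k+1)\ge c_0w(k)$. Hence
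$r(k-j)=o(w(k-j))=o(w(k))$ for each $j\in\bbZ_+$. With $h(-1)=0$,
\[
w(k)-w(k-1)=\sum_{j=0}^kr(k-j)\{h(j)-h(j-1)\}.
\]
Given $\delta>0$, we have $|h(j)-h(j-1)|\le\delta h(j)$ for all but finitely
many $j$. The exceptional terms are $o(w(k))$, and the others add up to at most
$\delta w(k)$ in absolute value. Thus $w$ is long-tailed.

Finally, consider the convolution in \eqref{renewal}. The terms
$\gamma(j)w(k-j)$ with $j\le K$ add up to $\{g(0)-g(K)+o(1)\}w(k)$. Those with
$j>k-N$ are $o(h(k))=o(w(k))$. Removing both groups gives \eqref{trunc}. \qed

\subsection{Proof of Lemma~\ref{lem-flux}}\label{app-flux}

In this proof, $C$ and $C_1$ do not depend on $k$, $K$ or $L$. Note that
$\eta(0)<\infty$. For $K\in\bbN$, put
\begin{gather*}
\zeta(k)=\sup_{n>k}\{\|\vc{A}_n-\vc{A}\|+\|\vc{m}_n-\vc{m}\|\},\qquad
\Delta_K(k)=\PP(k-K<X\le k+K),\\
R_K(k)=\Delta_K(k)+\{\eta(K)+\zeta(k)\}u(k).
\end{gather*}
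The sequence $\zeta$ is nonincreasing and tends to zero.

\emph{Step 1: the phase.} By stationarity,
\[
\PP(X\le k<X')=\PP(X'\le k<X)\le\Delta_K(k)+\eta(K)u(k).
\]
For $j\in\bbM$, we have
\[
[\ox(k)]_j=\PP(X'>k,S'=j),\qquad
\Big[\sum_{n>k}\vc{x}(n)\vc{A}_n\Big]_j=\PP(X>k,X'\ge1,S'=j).
\]
These two events can differ only if $X\le k<X'$ or $X'\le k<X$. Hence
$\|\ox(k)(\vc{I}-\vc{A})\|\le CR_K(k)$. Since $\vc{A}$ is irreducible,
$\vc{I}-\vc{A}+\vc{e}\vc{\pi}$ is invertible, and
$(\vc{I}-\vc{A})(\vc{I}-\vc{A}+\vc{e}\vc{\pi})^{-1}=\vc{I}-\vc{e}\vc{\pi}$.
It follows that
\begin{equation}\label{phase}
\|\ox(k)-u(k)\vc{\pi}\|\le CR_K(k).
\end{equation}

\emph{Step 2: the level.} The variables $\min\{(X'-k)^+,N\}$ and
$\min\{(X-k)^+,N\}$ have equal means. They differ by at most $|\xi|$, which is
integrable. Letting $N\to\infty$ gives $\EE[(X'-k)^+-(X-k)^+]=0$. Splitting
according to $X>k$ or $X\le k$, we obtain
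\begin{equation}\label{balance}
-\EE[\xi;X>k]=\EE[(k-X')^+;X>k]+\sum_{n\le k}\vc{x}(n)\vc{d}_n(k-n).
\end{equation}
The left side equals $-\sum_{n>k}\vc{x}(n)\vc{m}_n$. By \eqref{phase}, it
differs from $|\sigma|u(k)$ by at most $CR_K(k)$. The first term on the right
is at most $\eta(0)\Delta_K(k)+\eta(K)u(k)$.

The last sum in \eqref{balance} and the sum $|\sigma|\Phi_K(k)$ have the same
terms for $n\le k-K$. In each of them, the remaining terms add up to at most
$\eta(0)\Delta_K(k)+\eta(K)u(k)$. Thus $|u(k)-\Phi_K(k)|\le CR_K(k)$. With
\eqref{phase} and $\vc{\pi}>\vc{0}$, this yields
\begin{equation}\label{point}
\{\Phi_K(k)-C_1R_K(k)\}\vc{\pi}\le\ox(k)\le\{\Phi_K(k)+C_1R_K(k)\}\vc{\pi}.
\end{equation}

\emph{Step 3: choice of a good level.} For $k\ge K$ and $L_1\in\bbN$, we have
$\sum_{l=k}^{k+L_1-1}\Delta_K(l)\le2Ku(k-K)$. So some $l\in[k,k+L_1)$ satisfies
\[
R_K(l)\le\{2K/L_1+\eta(K)+\zeta(k)\}u(k-K).
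\]
Let $\delta>0$. Take any $K$ with $C_1\eta(K)\le\delta/3$, and then $L_1$ with
$2C_1K/L_1\le\delta/3$. We apply \eqref{point} at $l$ and use the monotonicity
of $\ox$ and $\Phi_K$. For all large $k$,
\begin{align}
\ox(k+L_1)&\le\{\Phi_K(k)+\delta u(k-K)\}\vc{\pi},\label{good-up}\\
\ox(k)&\ge\{\Phi_K(k+L_1)-\delta u(k-K)\}\vc{\pi}.\label{good-low}
\end{align}

\emph{Step 4: the negative term.} By Assumption~\ref{as-LD}(ii) and~(iii),
there is $K_0$ such that $\sum_{|l|\le K_0}\vc{A}_n(l)\ge\vc{A}/2$ for all
large $n$. Stationarity then gives $\ox(k-K_0)\ge\ox(k)\vc{A}/2$ for large $k$.
Put $L_0=MK_0$. By iteration and monotonicity,
\[
\ox(k-L_0)\ge\ox(k)\,\frac1M\sum_{j=1}^M(\vc{A}/2)^j\ge c\,u(k)\vc{\pi}
\]
for large $k$. Here $c\in(0,1]$ depends only on $\vc{A}$; it exists because the
matrix sum is strictly positive. Combining this with \eqref{good-low}, we get
\[
(1+\delta/c)\,\ox(k-K-L_0)\ge\ox(k)+\delta u(k-K)\vc{\pi}
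\ge\Phi_K(k+L_1)\vc{\pi}.
\]
Take $\delta=c\eps$ and $L=L_1+K+L_0$. The last inequality, with $k-L_1$ in
place of $k$, gives the lower bound of the lemma. Inequality \eqref{good-up}
and monotonicity give the upper bound. \qed

\begin{thebibliography}{99}\small

\bibitem{A03} Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd
ed. Springer.

\bibitem{AM99} Asmussen, S. and M{\o}ller, J. R. (1999). Tail asymptotics for
M/G/1 type queueing processes with subexponential increments. \emph{Queueing
Systems} 33, 153--176.

\bibitem{BBS15} Beck, S., Blath, J. and Scheutzow, M. (2015). A new class of
large claim size distributions: Definition, properties, and ruin theory.
\emph{Bernoulli} 21, 2457--2483.

\bibitem{BK94} Borovkov, A. A. and Korshunov, D. (1994). Ergodicity in a sense
of weak convergence, equilibrium-type identities and large deviations for
Markov chains. In \emph{Probability Theory and Mathematical Statistics},
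89--98.

\bibitem{BK02} Borovkov, A. A. and Korshunov, D. (2002). Large-deviation
probabilities for one-dimensional Markov chains. Part 3: Prestationary
distributions in the subexponential case. \emph{Theory Probab. Appl.} 46,
603--618.

\bibitem{FKZ07} Foss, S., Konstantopoulos, T. and Zachary, S. (2007). Discrete
and continuous time modulated random walks with heavy-tailed increments.
\emph{J. Theoret. Probab.} 20, 581--612.

\bibitem{FKZ13} Foss, S., Korshunov, D. and Zachary, S. (2013). \emph{An
Introduction to Heavy-Tailed and Subexponential Distributions}, 2nd ed.
Springer.

\bibitem{KMT13} Kimura, T., Masuyama, H. and Takahashi, Y. (2013).
Subexponential asymptotics of the stationary distributions of GI/G/1-type
Markov chains. \emph{Stochastic Models} 29, 190--239.

\bibitem{K97} Korshunov, D. (1997). On distribution tail of the maximum of a
random walk. \emph{Stochastic Process. Appl.} 72, 97--103.

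\bibitem{LZ05} Li, Q.-L. and Zhao, Y. Q. (2005). Heavy-tailed asymptotics of
stationary probability vectors of Markov chains of GI/G/1 type. \emph{Adv.
Appl. Probab.} 37, 482--509.

\bibitem{M11} Masuyama, H. (2011). Subexponential asymptotics of the stationary
distributions of M/G/1-type Markov chains. \emph{European J. Oper. Res.} 213,
509--516.

\bibitem{M16} Masuyama, H. (2016). A sufficient condition for the
subexponential asymptotics of GI/G/1-type Markov chains with queueing
applications. \emph{Ann. Oper. Res.} 247, 65--95. Numbering as in
arXiv:1310.4590.

\bibitem{M22} Masuyama, H. (2022). Subexponential asymptotics of asymptotically
block-Toeplitz and upper block-Hessenberg Markov chains. \emph{Queueing
Systems} 102, 175--217.

\bibitem{SW05} Shimura, T. and Watanabe, T. (2005). Infinite divisibility and
generalized subexponentiality. \emph{Bernoulli} 11, 445--469.

\bibitem{T04} Takine, T. (2004). Geometric and subexponential asymptotics of
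Markov chains of M/G/1 type. \emph{Math. Oper. Res.} 29, 624--648.

\bibitem{WY10} Watanabe, T. and Yamamuro, K. (2010). Ratio of the tail of an
infinitely divisible distribution on the line to that of its L\'evy measure.
\emph{Electron. J. Probab.} 15, 44--74.

\bibitem{XFW15} Xu, H., Foss, S. and Wang, Y. (2015). Convolution and
convolution-root properties of long-tailed distributions. \emph{Extremes} 18,
605--628.

\end{thebibliography}
\end{document}
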